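\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem*{remark}{Remark}

\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\PS}{\mathcal{P}_S}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
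\DeclareMathOperator{\im}{Im}

\title{Sharp Thresholds for Exact Interferometric Inversion\\ via Damped Wirtinger Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In interferometric inversion, a signal is reconstructed from cross-correlations of its linear measurements.
Yonel and Yazici proposed Generalized Wirtinger Flow (GWF) for this task, with an exact recovery theorem for models whose isometry constant is at most $0.214$.
Their statement concerns the restricted isometry constant $\delta_1$ over rank-1 positive semi-definite matrices, while their analysis uses the worst-case error $\delta$ of the spectral matrix.
We show that these constants are different and determine the optimal threshold for each.
After a scalar damping term is added to the update and the initial estimate is rescaled, GWF recovers every signal at a geometric rate whenever $\delta<1/2$ or $\delta_1<1/5$.
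No method can do so at $\delta=1/2$ or at $\delta_1=1/5$.
For GWF without any modification, we prove exact recovery whenever $\delta\le 0.45$ or $\delta_1\le 1/7$, and we construct a model with $\delta<1/2$ on which it fails.
These guarantees cannot be obtained from a benign landscape, because spurious local minima already occur at $\delta=0.281$.
The damped method also raises the corresponding threshold for phase retrieval from $0.184$ to the optimal value $1/2$, and it is stable under noise.
\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Interferometric inversion} asks for a signal when only the products of measurements from two sensing processes are available.
Given sampling vectors $\bL_i^m,\bL_j^m\in\mathbb{C}^N$ with $N\ge2$, an unknown $\brho_t\in\mathbb{C}^N\setminus\{0\}$ produces the data
\begin{equation}\label{eq:model}
d_{ij}^m=(\bL_i^m)^H\brho_t\brho_t^H\bL_j^m,\qquad m=1,\dots,M,
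\end{equation}
and the goal is to find $\brho_t$ up to a global phase.
Data of this kind occur in passive radar and other forms of wave-based imaging \cite{Mason,DJ}.
Phase retrieval is the case $\bL_i^m=\bL_j^m$.

Convex methods for \eqref{eq:model} work with an $N\times N$ unknown, which is expensive at imaging scale.
Building on the Wirtinger Flow of Cand\`es, Li and Soltanolkotabi \cite{CLS}, Yonel and Yazici \cite{YY19} introduced Generalized Wirtinger Flow (GWF), which runs gradient descent in $\mathbb{C}^N$ from a spectral estimate.
Their main theorem asserts geometric convergence to every $\brho_t$, provided that a single isometry constant of the model is at most $0.214$.
This condition has since been used for distributed imaging \cite{Farrell}, and adapted to phase retrieval with the bound $0.184$ \cite{YY20}.

In this paper, we determine how large the constant may be.
Two quantities must be distinguished: the restricted isometry constant (RIC) $\delta_1$ over rank-1 positive semi-definite (PSD) matrices, which appears in the statement in \cite{YY19}, and the spectral constant $\delta$, on which its analysis rests.
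Our results are summarized below.
\begin{center}
\begin{tabular}{lcccc}
\hline
Constant & Stated in \cite{YY19,YY20} & GWF & Damped GWF & No method at\\
\hline
Spectral, $\delta$ & $0.214$ & $\le0.45$ & $<1/2$ & $1/2$\\
Rank-1 PSD isometry, $\delta_1$ & $0.214$ & $\le1/7$ & $<1/5$ & $1/5$\\
Phase retrieval, $\delta_p$ & $0.184$ & -- & $<1/2$ & $1/2$\\
\hline
\end{tabular}
\end{center}
The first row more than doubles the admissible range for the original algorithm, and reaches the limit of identifiability with a modification that leaves the cost per iteration unchanged.
The second row shows that the value $0.214$ is not valid for $\delta_1$, and replaces it by the sharp one.

Our approach has two ingredients.
\emph{i}) We measure the error by the nuclear norm in the lifted domain.
Its change along the gradient depends only on the response of the model to two orthogonal signals, so one \emph{gap condition} covers all three rows.
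\emph{ii}) The resulting inequality has a single term of indefinite sign, caused by the mismatch between the norms of the iterate and the signal.
We choose the damping so that this term becomes harmless, without knowledge of $\|\brho_t\|$.

Section \ref{sec:prior} sets up the problem and reviews earlier guarantees.
Section \ref{sec:alg} describes the damped algorithm.
The theorems are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}, and Section \ref{sec:conc} concludes.
The supporting lemmas are proved in Appendices \ref{app:A}--\ref{app:C}.

\section{Problem Formulation and Prior Art}\label{sec:prior}

We first recall GWF and define the constants above. We then compare the guarantees available in terms of them.

\subsection{The Objective Function and the Isometry Constants}

All inner products are real: $\ip{A}{B}=\re\tr(A^HB)$ for vectors and matrices alike.
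We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\PS(A)=(A+A^H)/2$.
Throughout,
\[
Z=\brho_t\brho_t^H,\qquad R=\|\brho_t\|^2,\qquad \dist(\brho,\brho_t)=\min_{\phi}\|\brho-e^{\mathrm{i}\phi}\brho_t\|.
\]

\begin{definition}[Lifted Forward Model]
The lifted forward model $\cF:\mathbb{C}^{N\times N}\to\mathbb{C}^M$ is given by $\cF(X)_m=M^{-1/2}(\bL_i^m)^HX\bL_j^m$.
Its normal operator on Hermitian matrices is $\cH=\PS\cF^H\cF$, so that $\ip{\cH(A)}{B}=\ip{\cF(A)}{\cF(B)}$ for Hermitian $A,B$.
\end{definition}

We write the normalized data as $\bd=\cF(Z)+\bxi$, where the noise $\bxi$ is zero unless stated otherwise, and put $W=\PS\cF^H\bxi$.
The objective, its Wirtinger gradient and the spectral matrix are
\begin{gather*}
\cJ(\brho)=\tfrac12\|\cF(\brho\brho^H)-\bd\|^2,\qquad
\nabla\cJ(\brho)=\big(\cH(\brho\brho^H-Z)-W\big)\brho,\\
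\hat X=\PS\cF^H\bd=\cH(Z)+W.
\end{gather*}
Let $\lambda_0$ be the largest eigenvalue of $\hat X$ and $\bv_0$ a corresponding unit eigenvector.
GWF \cite{YY19} with a fixed step size $\mu$ is
\begin{equation}\label{eq:gwf}
\brho_0=\sqrt{\lambda_0}\,\bv_0,\qquad \brho_{k+1}=\brho_k-\frac{\mu}{\|\brho_0\|^2}\nabla\cJ(\brho_k).
\end{equation}

\begin{definition}[Isometry Constants]
With maxima over $U=\bu\bu^H$, $\|\bu\|=1$, let
\[
\delta_1=\max\big|\|\cF(U)\|^2-1\big|,\qquad
\delta=\max\|\cH(U)-U\|,\qquad
\delta_p=\max\|\cH(U)-U-I\|.
\]
\end{definition}

\subsection{Known Recovery Guarantees}

Theorem 4.1 of \cite{YY19} assumes $\delta_1\le0.214$.
Its proof relies on Lemma 4.2 of that paper, which identifies $\delta_1$ with $\max\|\cF^H\cF(U)-U\|$.
The latter quantity is at least $\delta$, and $\delta\ge\delta_1$.
The identification fails in general: its derivation takes a Hermitian square root of $\cF^H\cF-I$, which need not be PSD.
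The hypothesis that is actually used therefore includes $\delta\le0.214$.
For phase retrieval, \cite{YY20} assumes $\delta_p<0.184$.

Another line of work excludes spurious local minima altogether.
For real rank-1 recovery, Zhang, Sojoudi and Lavaei \cite{ZSL} proved that an RIC below $1/2$ over rank-2 matrices suffices, and that this value is sharp.
Hermitian matrices of rank at most two satisfy
\[
\big|\|\cF(X)\|^2-\|X\|_F^2\big|\le\delta\|X\|_*^2\le2\delta\|X\|_F^2,
\]
so their threshold corresponds to $\delta<1/4$.
Sharp extensions to overparameterized and regularized objectives are given in \cite{Zhang,MZ}; wider factors require isometry over higher ranks.
McRae \cite{McRae25,McRae26} obtains landscape guarantees under weaker upper isometry assumptions.
Theorem \ref{thm:sharp} shows that no such result for $\cJ$ can cover all models with $\delta\le0.281$.

Convex methods behave differently.
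A Hermitian $K$ in the null space of $\cF$ obeys $\|K\|=\|\cH(K)-K\|\le\delta\|K\|_*$.
Thus $\delta<1/2$ implies the null space property for trace minimization \cite{RXH,JKN12}.
We claim no novelty for this observation.
The question we address is whether first-order iterations on a single vector can reach the same threshold, and what remains true when only $\delta_1$ is controlled.

\section{Damped Wirtinger Flow for Exact Interferometric Inversion}\label{sec:alg}

The algorithm takes model bounds $0\le c<\ell\le\Lambda$, specified in Condition \ref{con:gap}, a noise bound $\nu\ge0$, and a step size $\mu>0$.
For exact data, $\nu=0$. Set
\[
a=\frac{\ell+c}{2},\qquad b=\frac{\ell-c}{2},\qquad b_\mu=b-16\mu\Lambda^2,\qquad \bar R=\frac{\lambda_0+\nu}{\ell},\qquad \tau=\frac{\mu}{\bar R}.
\]

\subsection{Damped Iterations}

Besides $\brho_k$, we keep a number $r_k$, which will be an upper bound on $\|\brho_k\brho_k^H-Z\|_*$.
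With $s_k=\|\brho_k\|^2$, the updates are
\begin{equation}\label{eq:dgwf}
\begin{aligned}
\gamma_k&=a\Big(\sqrt{s_k^2+r_k^2}-s_k\Big),\\
\brho_{k+1}&=\brho_k-\tau\big(\nabla\cJ(\brho_k)+\gamma_k\brho_k\big),\\
r_{k+1}&=r_k-2\tau s_k(b_\mu r_k-\nu).
\end{aligned}
\end{equation}
In the lifted domain, $\gamma_k$ is the weight of a trace penalty.
Decreasing such a weight during the iterations is the familiar idea of continuation \cite{HYZ}.
Steering an iteration by a shrinking error bound is used in the non-Euclidean matching pursuit of Juditsky, K{\i}l{\i}n\c{c} Karzan and Nemirovski \cite{JKN11}.
The specific rule for $\gamma_k$ is explained after Lemma \ref{lem:geom}.

\subsection{Initialization and Computational Complexity}

We keep the spectral direction and start from a shorter vector:
\begin{equation}\label{eq:init}
s_0=\frac{b\bar R}{4\Lambda},\qquad \brho_0=\sqrt{s_0}\,\bv_0,\qquad r_0=\bar R+s_0.
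\end{equation}
We refer to \eqref{eq:dgwf}--\eqref{eq:init} as \emph{damped GWF}.
Like GWF, it needs one leading eigenpair and then $\mathcal{O}(MN)$ operations per iteration.
The damping adds $\mathcal{O}(N)$ operations to each step.

\section{Theory of Exact Interferometric Inversion}\label{sec:results}

We introduce the gap condition, state the guarantees for both algorithms, and then show in what sense they are optimal.

\subsection{The Gap Condition}

\begin{condition}[Gap Condition]\label{con:gap}
There are constants $0\le c<\ell\le\Lambda$ such that, for all orthonormal $\bu,\bv\in\mathbb{C}^N$,
\[
\ell\le\|\cF(\bu\bu^H)\|^2\le\Lambda,\qquad \ip{\cF(\bu\bu^H)}{\cF(\bv\bv^H)}\le c.
\]
\end{condition}

In words, the data of two orthogonal unit signals must correlate less than the data of any unit signal with itself.
A finite $\Lambda$ always exists, and its size affects only the speed of recovery.

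\begin{lemma}\label{lem:gap}
Condition \ref{con:gap} holds in each of the following cases:
\begin{enumerate}
\item[(i)] $\delta<1/2$, with $(\ell,c,\Lambda)=(1-\delta,\ \delta,\ 1+\delta)$;
\item[(ii)] $\delta_1<1/5$, with $(\ell,c,\Lambda)=(1-\delta_1,\ (1+3\delta_1)/2,\ 1+\delta_1)$;
\item[(iii)] $\delta_p<1/2$, with $(\ell,c,\Lambda)=(2-\delta_p,\ 1+\delta_p,\ 2+\delta_p)$.
\end{enumerate}
Each constant may be replaced by an upper bound in the same range.
\end{lemma}
\begin{proof}
See Appendix \ref{app:gap}.
\end{proof}

Part (ii) uses the product form of \eqref{eq:model}.
It is false for general linear maps: $X\mapsto\tr X$ has $\delta_1=0$, yet it reveals only $\|\brho_t\|$.

\subsection{Sufficient Conditions for Exact Recovery}

\begin{theorem}[Exact Recovery by Damped GWF]\label{thm:main}
Let $\cF$ satisfy Condition \ref{con:gap}, let $\|W\|\le\nu\le bR/4$, and let $0<\mu\le b/(32\Lambda^2)$.
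Then damped GWF satisfies, for all $k\ge0$,
\begin{equation}\label{eq:main}
\|\brho_t\|\dist(\brho_k,\brho_t)\le\|\brho_k\brho_k^H-Z\|_*\le r_k\le\frac{\nu}{b_\mu}+\frac{3\Lambda}{2\ell}\Big(1-\frac{\mu b^3}{11\ell\Lambda}\Big)^k\|\brho_t\|^2.
\end{equation}
In particular, from exact data it recovers every $\brho_t$ at a geometric rate if $\delta<1/2$, or $\delta_1<1/5$, or $\delta_p<1/2$.
\end{theorem}
\begin{proof}
See Section \ref{sec:pf1}.
\end{proof}

\begin{theorem}[Exact Recovery by GWF]\label{thm:gwf}
Suppose that either $\delta\le0.45$ and $\kappa=0.4504-\delta$, or $\delta_1\le1/7$ and $\kappa=0.148-\delta_1$.
For every $\brho_t$ and $0<\mu\le\kappa/30$, the iterations \eqref{eq:gwf} on exact data satisfy
\[
\dist^2(\brho_k,\brho_t)\le0.91\Big(1-\frac{\mu\kappa}{16}\Big)^k\|\brho_t\|^2.
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:pf2}.
\end{proof}

\begin{remark}
We note three features of these results.
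\begin{enumerate}
\item The step sizes and rates do not depend on $N$, $M$ or $\brho_t$. We have not optimized their numerical constants.
\item Since $r_k$ is computed by the algorithm, it provides a certified stopping rule.
\item The rate in \eqref{eq:main} reflects the initial phase. If $\nu=0$ and $r_k\le R/2$, then $s_k\ge R/2\ge\ell\bar R/(2\Lambda)$, and \eqref{eq:dgwf} gives the better bound $r_{k+1}\le(1-\mu b\ell/(2\Lambda))r_k$.
\end{enumerate}
\end{remark}

\subsection{Sharpness of the Conditions}

\begin{theorem}[Sharpness]\label{thm:sharp}
The following hold for models of the form \eqref{eq:model}.
\begin{enumerate}
\item[(i)] For each of $\delta=1/2$, $\delta_1=1/5$ and $\delta_p=1/2$, there is a model under which two orthogonal unit signals have the same data.
The last two are phase retrieval models.
There is also such a model with $\delta_1<0.211$ in which no $\bL_i^m$ is parallel to $\bL_j^m$.
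\item[(ii)] For every $\delta\in[0,1/2)$, with $b=1/2-\delta$ and $0\le\nu\le b/4$, there is a model with spectral constant $\delta$ on which every estimator of $Z$ has nuclear norm error at least $\nu/b$ for some unit signal and some noise with $\|W\|\le\nu$.
\item[(iii)] For every $\delta$ with $(\sqrt{17}-3)/4<\delta<1/2$, there are a model with spectral constant $\delta$ and a signal for which $\cJ$ has a local minimum that is not global.
\item[(iv)] There are a model with $\delta<1/2$ and a signal that GWF fails to recover for every sufficiently small step size.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:pf3}.
\end{proof}

\begin{remark}
Theorem \ref{thm:sharp} has the following consequences.
\begin{enumerate}
\item By (i), no algorithm improves any of the three thresholds in Theorem \ref{thm:main}. Part (i) also contradicts Theorem 4.1 of \cite{YY19} when its constant is read as $\delta_1$.
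\item By (ii), the noise term $\nu/b_\mu$ in \eqref{eq:main} tends to the best possible value as $\mu\to0$.
\item Since $(\sqrt{17}-3)/4<0.281$, both recovery theorems apply to objectives with spurious local minima. The model in (iii) has RIC $2\delta$ over Hermitian rank-2 matrices, which is $0.9$ at the end of the range of Theorem \ref{thm:gwf}.
\item By (iv), the range in Theorem \ref{thm:gwf} cannot be extended to all $\delta<1/2$.
\end{enumerate}
\end{remark}

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:gwf} and \ref{thm:sharp}}\label{sec:proofs}

Each subsection states the lemmas it needs and then derives the theorem.
For $\brho\in\mathbb{C}^N$ we write
\[
s=\|\brho\|^2,\qquad E=\brho\brho^H-Z,\qquad D=D(\brho)=\|E\|_*^2,\qquad \by=(s+R)\brho-2Z\brho.
\]
Under Condition \ref{con:gap}, the spectral decomposition and the triangle inequality give the first bound below for every Hermitian $A$. The second then follows by Cauchy--Schwarz:
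\begin{equation}\label{eq:upper}
\|\cF(A)\|\le\sqrt{\Lambda}\,\|A\|_*,\qquad \|\cH(A)\|\le\Lambda\|A\|_*.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf1}

We show that $r_k$ always bounds the error, and then that $s_k$ stays away from zero, so that $r_k$ decreases geometrically.

\begin{lemma}\label{lem:geom}
For every $\brho$,
\begin{equation}\label{eq:ident}
D=(s+R)^2-4|\brho_t^H\brho|^2,\qquad \|\by\|^2=sD,\qquad \ip{\by}{\brho}=\tfrac12(s^2-R^2+D).
\end{equation}
Moreover, $|s-R|\le\sqrt D$ and $\dist^2(\brho,\brho_t)\le D/R$. Under Condition \ref{con:gap},
\begin{equation}\label{eq:key}
\ip{\by}{\cH(E)\brho}\ge bsD+a(s-R)\ip{\by}{\brho}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:geom}.
\end{proof}

The Wirtinger gradient of $D$ is $2\by$, so \eqref{eq:key} would give contraction were it not for its last term.
The damping replaces the factor $a(s-R)$ by $a(\hat R-R)$, where $\hat R=\sqrt{s^2+r^2}$.
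When the error bound is tight, $D=r^2$, we have $\ip{\by}{\brho}=(\hat R^2-R^2)/2$.
The two factors then have the same sign, whatever the value of $R$.

\begin{lemma}\label{lem:step}
Assume Condition \ref{con:gap}. Let $G=\cH(E)-W+\gamma I$ with $\gamma\ge0$, and let $\brho^+=\brho-\tau G\brho$ with $\tau>0$ and $\tau\|G\|\le1/10$. Then
\begin{equation}\label{eq:step}
D(\brho^+)\le D-4\tau\ip{\by}{G\brho}+\tau^2\|G\|^2s\,(2R+6.5s).
\end{equation}
If also $\tau\Lambda s\le1/2$, then
\begin{equation}\label{eq:descent}
\cJ(\brho^+)+\gamma\|\brho^+\|^2\le\cJ(\brho)+\gamma s.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:step}.
\end{proof}

\subsubsection{Validity of the Error Bound}

We have $a+b=\ell\le\Lambda$ and $b\le\Lambda/2$. Hence $\mu\Lambda\le1/64$, and also $b/2\le b_\mu<b$.
Testing $\hat X$ on $\brho_t$ and using \eqref{eq:upper} gives $\ell R-\nu\le\lambda_0\le\Lambda R+\nu$. Therefore
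\begin{equation}\label{eq:scale}
R\le\bar R\le\frac{5\Lambda}{4\ell}R,\qquad r_0\le\frac98\bar R\le\frac{3\Lambda}{2\ell}R.
\end{equation}
Put $r_\infty=\nu/b_\mu\le R/2$. We prove by induction that
\begin{equation}\label{eq:induct}
D(\brho_k)\le r_k^2,\qquad r_\infty\le r_k\le r_0.
\end{equation}
For $k=0$ this follows from $\sqrt{D(\brho_0)}\le s_0+R\le r_0$.
Assume \eqref{eq:induct} at step $k$ and drop the index.
Then $s\le R+r\le17\bar R/8$, $0\le\gamma\le ar$ and $\nu\le br$.
By \eqref{eq:upper}, the matrix $G$ of Lemma \ref{lem:step} obeys $\|G\|\le(\Lambda+b+a)r\le2\Lambda r$. Consequently,
\[
\tau\|G\|\le\tfrac94\mu\Lambda<\tfrac1{10},\qquad \tau\Lambda s\le\tfrac{17}{8}\mu\Lambda<\tfrac12,\qquad 2R+6.5s\le16\bar R,
\]
and both parts of Lemma \ref{lem:step} apply.

By \eqref{eq:ident}, $\ip{\by}{W\brho}\le\nu s\sqrt D\le\nu sr$.
With $\hat R=\sqrt{s^2+r^2}$ we have $a(s-R)+\gamma=a(\hat R-R)$, so Lemma \ref{lem:geom} yields
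\begin{align*}
\ip{\by}{G\brho}&\ge bsD+\frac a2(\hat R-R)\big(\hat R^2-R^2-(r^2-D)\big)-\nu sr\\
&\ge sr(br-\nu)-\Big(bs+\frac{a\hat R}{2}\Big)(r^2-D).
\end{align*}
The second line uses $(\hat R-R)(\hat R^2-R^2)\ge0$ and $r^2-D\ge0$.
The last term of \eqref{eq:step} is at most $64\tau\mu\Lambda^2sr^2$. Thus
\[
D(\brho_{k+1})\le r^2-4\tau sr(b_\mu r-\nu)-(1-4\tau bs-2\tau a\hat R)(r^2-D).
\]
Since $\hat R\le s+r\le13\bar R/4$, we have $4\tau bs+2\tau a\hat R\le11\mu\Lambda<1$. It follows that
\[
D(\brho_{k+1})\le r^2-4\tau sr(b_\mu r-\nu)\le r_{k+1}^2.
\]
Finally,
\begin{equation}\label{eq:rrec}
r_{k+1}-r_\infty=(1-2\tau b_\mu s_k)(r_k-r_\infty),
\end{equation}
and the factor lies in $(0,1]$. This completes the induction.

\subsubsection{Geometric Decay of the Error Bound}

Define
\[
\Phi(s,r)=a\int_0^s\big(\sqrt{x^2+r^2}-x\big)\,dx,\qquad \Psi_k=\cJ(\brho_k)-\cJ(0)+\Phi(s_k,r_k).
\]
For $s,r\ge0$, the function $\Phi$ is concave in $s$, non-decreasing in $r$, and satisfies $0\le\Phi\le ars$.
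Since $r_{k+1}\le r_k$,
\[
\Phi(s_{k+1},r_{k+1})\le\Phi(s_k,r_k)+\gamma_k(s_{k+1}-s_k).
\]
Together with \eqref{eq:descent}, this shows that $\Psi_{k+1}\le\Psi_k$.

Now $\cJ(\brho)-\cJ(0)=\frac12\|\cF(\brho\brho^H)\|^2-\brho^H\hat X\brho$, and $\lambda_0=\ell\bar R-\nu$ with $\nu\le b\bar R/4$. By \eqref{eq:init},
\[
\Psi_0\le\frac\Lambda2s_0^2-\lambda_0s_0+a(\bar R+s_0)s_0\le\frac{3\Lambda}{2}s_0^2-\frac34b\bar Rs_0=-\frac{3b^2\bar R^2}{32\Lambda}.
\]
On the other hand, $\Psi_k\ge-\lambda_0s_k\ge-\ell\bar Rs_k$. Hence, for every $k$,
\[
s_k\ge\frac{3b^2\bar R}{32\ell\Lambda},\qquad\text{and so}\qquad 2\tau b_\mu s_k\ge\frac{\mu b^3}{11\ell\Lambda}.
\]
Inserting this in \eqref{eq:rrec}, and using \eqref{eq:scale}, \eqref{eq:induct} and Lemma \ref{lem:geom}, proves \eqref{eq:main}.
The final assertion follows from Lemma \ref{lem:gap}. \qed

\subsection{Proof of Theorem \ref{thm:gwf}}\label{sec:pf2}

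By homogeneity we may take $R=1$.
We use the constants of Lemma \ref{lem:gap}(i) or (ii), according to the hypothesis.
Without damping, the last term of \eqref{eq:key} must be absorbed by the first.
The next two lemmas show that this is possible on a nuclear norm ball that contains the spectral estimate.

\begin{lemma}\label{lem:init}
Let $R=1$ and $\brho_0=\sqrt{\lambda_0}\,\bv_0$.
If $\delta\le0.45$, then $D(\brho_0)\le0.91$.
If $\delta_1\le1/7$, then $D(\brho_0)\le0.82$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:init}.
\end{proof}

\begin{lemma}\label{lem:absorb}
Let $R=1$. Then $(1-s)\ip{\by}{\brho}\le\psi sD$, with $\psi=0.0992$ if $D\le0.91$, and with $\psi=0.0839$ if $D\le0.82$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:absorb}.
\end{proof}

In the first case let $D_0=0.91$.
Here $a=1/2$ and $b=1/2-\delta$, so $b-a\psi=\kappa$.
In the second case let $D_0=0.82$.
Here $a=(3+\delta_1)/4\le11/14$ and $b=(1-5\delta_1)/4$, so $b-a\psi\ge0.184-5\delta_1/4\ge\kappa$.
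In both cases, \eqref{eq:key} and Lemma \ref{lem:absorb} give
\begin{equation}\label{eq:reg}
\ip{\by}{\nabla\cJ(\brho)}\ge\kappa sD\qquad\text{whenever }D\le D_0.
\end{equation}

Suppose that $D\le D_0$. Then $|s-1|\le\sqrt{0.91}$, so $0.046\le s\le2$.
Also $0.55\le\ell\le\lambda_0\le\Lambda\le1.45$.
Take $\tau=\mu/\lambda_0$ and $G=\cH(E)$.
Then $\|G\|\le\Lambda\sqrt D$, $\tau\|G\|<1/10$ and $15\tau\Lambda^2\le2\kappa$.
From \eqref{eq:step} and \eqref{eq:reg},
\[
D(\brho^+)\le(1-4\tau\kappa s+15\tau^2\Lambda^2s)D\le(1-2\tau\kappa s)D\le\Big(1-\frac{\mu\kappa}{16}\Big)D.
\]
Lemma \ref{lem:init} starts the induction, and $\dist^2(\brho_k,\brho_t)\le D(\brho_k)$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{sec:pf3}

We describe a model by its quadratic form $\|\cF(X)\|^2$ on Hermitian matrices.
This form determines $\cH$, and hence $\cJ$ and $\hat X$ for exact data.
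Every finite non-negative combination of terms $|\bu^HX\bv|^2$ arises from a model \eqref{eq:model}, by rescaling the vectors.
In particular $\|X\|_F^2$ does.
Each of $\delta$ and $\delta_p$ is the largest absolute value of a bilinear form on pairs of rank-1 projections $U,V$.
For $N=2$, we evaluate it using the fact that $(2\re U_{12},\,2\im U_{12},\,U_{11}-U_{22})$ ranges over the unit sphere of $\mathbb{R}^3$.

(i) Let $N=2$ and $\zeta>0$.
Take the three pairs $\bL_i=(1,\zeta\omega)^T$, $\bL_j=(\zeta,\omega)^T$ with $\omega^3=1$. Then
\[
\bL_i^HX\bL_j=\zeta\tr X+\omega X_{12}+\zeta^2\bar\omega X_{21},
\]
so the basis vectors $\be_1$ and $\be_2$ have the same data.
Averaging over $\omega$ shows that the quadratic form is proportional to
\[
Q_\zeta(X)=(\tr X)^2+(\zeta^2+\zeta^{-2})|X_{12}|^2.
\]
If $\zeta^2+\zeta^{-2}=4$, then $\frac12Q_\zeta(X)=\|X\|_F^2-\frac12(X_{11}-X_{22})^2$, which has $\delta=1/2$.
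For $\zeta=1$ we have $\bL_i=\bL_j$.
On rank-1 projections, $\frac45Q_1$ has range $[4/5,6/5]$, so it has $\delta_1=1/5$. Also
\[
\tfrac32Q_1(X)-\|X\|_F^2-(\tr X)^2=|X_{12}|^2-\tfrac12(X_{11}-X_{22})^2,
\]
so $\frac32Q_1$ has $\delta_p=1/2$.
For $\zeta=6/5$, no pair is parallel, and $Q_\zeta$ takes values in $[1,1.534]$ on rank-1 projections.
After scaling, $\delta_1\le0.534/2.534<0.211$.

(ii) The form $\|X\|_F^2-\delta(X_{11}-X_{22})^2$ is a convex combination of $\|X\|_F^2$ and the first model in (i), and it has spectral constant $\delta$.
For $K=\operatorname{diag}(1,-1)$ we have $\cH(K)=2bK$.
Put $\theta=\nu/b$ and consider the rank-1 projections
\[
Z_\pm=\frac12\begin{pmatrix}1\pm\theta&\sqrt{1-\theta^2}\\ \sqrt{1-\theta^2}&1\mp\theta\end{pmatrix},
\]
with noise $\bxi_\pm=\mp\frac\theta2\cF(K)$.
The two data vectors coincide, and $\|W\|=b\theta=\nu$ for both.
Since $\|Z_+-Z_-\|_*=2\theta$, any estimate is at distance at least $\theta$ from one of them.

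(iii) Add $4\delta|X_{12}|^2$ to the form in (ii). The spectral constant remains $\delta$.
For $\brho_t=\be_1$, $p=|\rho_1|^2$ and $q=|\rho_2|^2$,
\[
2\cJ=(p-1)^2+q^2-\delta(p-1-q)^2+(2+4\delta)pq.
\]
On $p=0$ this is minimized at $q=\delta/(1-\delta)$, with value $(1-2\delta)/(1-\delta)>0$.
The derivative in $p$ at that point is $2(2\delta^2+3\delta-1)/(1-\delta)$, which is positive for $\delta>(\sqrt{17}-3)/4$.
The point is therefore a local minimum over $p,q\ge0$, and gives a local minimum of $\cJ$ that is not global.

(iv) We start from a model with $\delta\le1/2$ that cannot distinguish $(2,1,0)^T$ from $(2,-1,0)^T$, and that steers GWF towards the second vector.

\begin{lemma}\label{lem:example}
For $N=3$ and $0<\eta\le1/6$, there is a model \eqref{eq:model} with $\delta\le1/2$ and quadratic form $Q(X)=\|X\|_F^2-2(\re X_{12})^2+\eta T(X)$, where
\[
T(X)=(X_{11}-X_{22})\re X_{13}-2\im X_{12}\im X_{23}+\re(X_{13}\overline{X_{23}}).
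\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:C}.
\end{proof}

The model $(1-\varepsilon)Q+\varepsilon\|\cdot\|_F^2$ has $\delta\le(1-\varepsilon)/2$. Let $\brho_t=(2,1,0)^T$.
The form is invariant under complex conjugation, so $\hat X$ is real and real iterates remain real.
A global phase in $\brho_0$ is simply carried along by \eqref{eq:gwf}.

First let $\varepsilon=0$. For real $\bx$, the Wirtinger gradient is one quarter of the Euclidean gradient of
\begin{align*}
2\cJ(\bx)={}&(x_1^2-4)^2+(x_2^2-1)^2+x_3^4+2x_3^2(x_1^2+x_2^2)\\
&+\eta\big[(x_1^2-x_2^2-3)x_1x_3+x_1x_2x_3^2\big].
\end{align*}
On the box $\mathcal{B}=[1,3]\times[-2,2]\times[-\frac12,\frac12]$, this gives
\begin{align*}
(\nabla\cJ)_1&=x_1(x_1^2+x_3^2-4)+\mathcal{O}(\eta),\\
(\nabla\cJ)_2&=x_2\big(x_2^2+x_3^2-1-\tfrac\eta2x_1x_3\big)+\tfrac\eta4x_1x_3^2,\\
(\nabla\cJ)_3&=x_3\|\bx\|^2+\mathcal{O}(\eta).
\end{align*}
Moreover, $\hat X=\operatorname{diag}(4,1,0)+\frac{3\eta}{4}(\be_1\be_3^T+\be_3\be_1^T)$.
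Fix $\eta>0$ so small that $-\nabla\cJ$ points strictly inward on every face of $\mathcal{B}$, the eigenvalue $\lambda_0$ is simple, and $\brho_0$, with the appropriate sign, lies in the interior of $\mathcal{B}$.

The second coordinate of $\brho_0$ is zero and the third is not.
The flow $\dot\bx=-\nabla\cJ(\bx)$ from $\brho_0$ therefore has $\dot x_2(0)<0$.
Hence $x_2(t_1)<-2\theta$ for some $t_1>0$ and some $\theta\in(0,1/4)$.
On $\mathcal{B}\cap\{x_2=-\theta\}$ we have $(\nabla\cJ)_2\ge\theta(1-\frac1{16}-\frac14-\frac18)>0$.
So $-\nabla\cJ$ also points strictly inward on every face of $\mathcal{B}'=\mathcal{B}\cap\{x_2\le-\theta\}$.

The vector field and $\brho_0$ depend continuously on $\varepsilon$.
We may thus fix $\varepsilon>0$ such that $\brho_0\in\mathcal{B}$, both inward conditions hold, and $x_2(t_1)<-2\theta$.
GWF is the Euler scheme for this flow.
For all sufficiently small steps it maps each of the two boxes into itself, by compactness, and it stays within $\theta$ of the flow up to time $t_1$.
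The iterates therefore enter $\mathcal{B}'$ and remain there.
In $\mathcal{B}'$ we have $(\bx\bx^T)_{12}<0$, whereas $Z_{12}=2$, so recovery fails. \qed

\section{Conclusion}\label{sec:conc}

We showed that one gap condition on the lifted model guarantees exact interferometric inversion by a first-order method in the signal domain.
It yields the thresholds $\delta<1/2$, $\delta_1<1/5$ and $\delta_p<1/2$, each of which coincides with the limit of identifiability.
For the original GWF iterations, the admissible spectral constant rises from $0.214$ to $0.45$.
We have not determined the exact thresholds of the undamped method with small steps.
Our results place them in $[0.45,1/2)$ for $\delta$ and in $[1/7,1/5]$ for $\delta_1$.

\appendix

\section{Lemmas for Theorem \ref{thm:main}}\label{app:A}

\subsection{Proof of Lemma \ref{lem:gap}}\label{app:gap}

Let $\bu,\bv$ be orthonormal, $U=\bu\bu^H$ and $V=\bv\bv^H$.
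Parts (i) and (iii) follow from $\|\cF(U)\|^2=\bu^H\cH(U)\bu$ and $\ip{\cF(U)}{\cF(V)}=\bv^H\cH(U)\bv$.

For (ii), put $\ell=1-\delta_1$ and $\Lambda=1+\delta_1$.
Apply the upper isometry bound to $(\bu+e^{\mathrm{i}\phi}\bv)/\sqrt2$ and average over $\phi$. This gives
\[
\|\cF(U)+\cF(V)\|^2+\|\cF(\bu\bv^H)\|^2+\|\cF(\bv\bu^H)\|^2\le4\Lambda.
\]
The product form of \eqref{eq:model} implies $\cF(\bu\bv^H)_m\cF(\bv\bu^H)_m=\cF(U)_m\cF(V)_m$ for every $m$. Hence
\[
\|\cF(\bu\bv^H)\|^2+\|\cF(\bv\bu^H)\|^2\ge2\sum_m|\cF(U)_m|\,|\cF(V)_m|\ge2\ip{\cF(U)}{\cF(V)}.
\]
Combining the two displays, $2\ell+4\ip{\cF(U)}{\cF(V)}\le4\Lambda$.
We may therefore take $c=\Lambda-\ell/2=(1+3\delta_1)/2$, which is less than $\ell$ exactly when $\delta_1<1/5$.

\subsection{Proof of Lemma \ref{lem:geom}}\label{app:geom}

Choose a two-dimensional subspace containing $\brho$ and $\brho_t$.
On it, $E$ has trace $s-R$ and determinant $|\brho_t^H\brho|^2-sR\le0$.
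So the subspace has an orthonormal basis $\bu,\bv$ such that, with $U=\bu\bu^H$ and $V=\bv\bv^H$,
\[
E=\lambda_+U-\lambda_-V,\qquad\lambda_\pm\ge0,\qquad\lambda_+-\lambda_-=s-R,\qquad\lambda_+\lambda_-=sR-|\brho_t^H\brho|^2.
\]
Since $D=(\lambda_++\lambda_-)^2$, we obtain the formula for $D$ and the bound $|s-R|\le\sqrt D$.
That formula gives
\[
\ip{\by}{\brho}=s(s+R)-2|\brho_t^H\brho|^2=\tfrac12(s^2-R^2+D)
\]
and
\[
\dist^2(\brho,\brho_t)=s+R-2|\brho_t^H\brho|=\frac{D}{s+R+2|\brho_t^H\brho|}\le\frac DR.
\]
Next,
\[
\by=\big(2E-(s-R)I\big)\brho=\sqrt D\,(U-V)\brho,
\]
so $\|\by\|^2=sD$.
Let $\alpha=|\bu^H\brho|^2$ and $\beta=|\bv^H\brho|^2$.
Then $\alpha+\beta=s$ and $\ip{\by}{\brho}=\sqrt D(\alpha-\beta)$.
The off-diagonal entries of $\by\brho^H$ cancel on symmetrization, leaving $\PS(\by\brho^H)=\sqrt D(\alpha U-\beta V)$.
By Condition \ref{con:gap}, with $\ell=a+b$ and $c=a-b$,
\begin{align*}
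\ip{\by}{\cH(E)\brho}&=\sqrt D\,\ip{\cF(\alpha U-\beta V)}{\cF(\lambda_+U-\lambda_-V)}\\
&\ge\sqrt D\,\big[\ell(\alpha\lambda_++\beta\lambda_-)-c(\alpha\lambda_-+\beta\lambda_+)\big]\\
&=\sqrt D\,\big[b(\alpha+\beta)(\lambda_++\lambda_-)+a(\alpha-\beta)(\lambda_+-\lambda_-)\big].
\end{align*}
This is \eqref{eq:key}.

\subsection{Proof of Lemma \ref{lem:step}}\label{app:step}

Let $\bh=-\tau G\brho$ and $A=\brho^+(\brho^+)^H-\brho\brho^H=\brho\bh^H+\bh\brho^H+\bh\bh^H$.
Since $\|\bh\|\le\sqrt s/10$, we have $|\tr A|\le\|A\|_*\le2.1\sqrt s\,\|\bh\|$.
Expanding the formula for $D$ in \eqref{eq:ident},
\begin{align*}
D(\brho^+)-D&=4\ip{\by}{\bh}+2(s+R)\|\bh\|^2+(\tr A)^2-4|\brho_t^H\bh|^2\\
&\le4\ip{\by}{\bh}+(2R+6.41s)\|\bh\|^2.
\end{align*}
As $\|\bh\|^2\le\tau^2\|G\|^2s$, this proves \eqref{eq:step}.

The left side of \eqref{eq:descent} minus the right side equals $\ip{G}{A}+\frac12\|\cF(A)\|^2$. Here
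\[
\ip{G}{A}=-\frac2\tau\|\bh\|^2+\bh^HG\bh\le-\frac{1.9}{\tau}\|\bh\|^2,
\]
while $\frac12\|\cF(A)\|^2\le2.21\Lambda s\|\bh\|^2$ by \eqref{eq:upper}.
The sum is non-positive when $\tau\Lambda s\le1/2$.

\section{Lemmas for Theorem \ref{thm:gwf}}\label{app:B}

\subsection{Proof of Lemma \ref{lem:init}}\label{app:init}

After multiplying $\bv_0$ by a phase, write $\bv_0=\cos\theta\,\brho_t+\sin\theta\,\bw$, where $\bw$ is a unit vector with $\brho_t^H\bw=0$.
By \eqref{eq:ident},
\begin{equation}\label{eq:D0}
1-D(\brho_0)=\lambda_0(4\cos^2\theta-2-\lambda_0)=\lambda_0(2\cos2\theta-\lambda_0).
\end{equation}

\subsubsection{The Case $\delta\le0.45$}

Let $p=2\lambda_0-1\ge1-2\delta>0$. From $\|(\hat X-Z)\bv_0\|\le\delta$ we get $\lambda_0^2-p\cos^2\theta\le\delta^2$. Thus
\[
4\cos^2\theta\ge p+2+\frac{1-4\delta^2}{p}\ge p+2+\frac{0.19}{p}.
\]
Substituting in \eqref{eq:D0} and applying the arithmetic-geometric mean inequality,
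\[
1-D(\brho_0)\ge\frac14\Big(p^2+\frac{0.19}{p}+\frac{0.19}{p}-0.62\Big)\ge\frac{3(0.19)^{2/3}-0.62}{4}>0.09,
\]
because $0.19^2>0.33^3$.

\subsubsection{The Case $\delta_1\le1/7$}

Put $1+g_0=\brho_t^H\hat X\brho_t$, $g_1=\re(\bw^H\hat X\brho_t)$ and $q=1+g_0-\bw^H\hat X\bw$.
Lemma \ref{lem:gap}(ii) gives $\bw^H\hat X\bw\le5/7$, so $q\ge2/7+g_0>0$.

Let $\bu_\phi=\cos(\phi/2)\brho_t+\sin(\phi/2)\bw$ and $g(\phi)=\|\cF(\bu_\phi\bu_\phi^H)\|^2-1$.
This is a real trigonometric polynomial of degree at most two, with $|g|\le1/7$, $g(0)=g_0$ and $g'(0)=2g_1$.
The Bernstein--Szeg\H{o} inequality \cite[Section 5.1]{BE} states that a real trigonometric polynomial $g$ of degree at most $n$ satisfies $(g')^2+n^2g^2\le n^2\max|g|^2$ at every point.
Hence $g_0^2+g_1^2\le1/49$, and
\[
3g_1^2\le\tfrac3{49}-3g_0^2=\big(\tfrac27+g_0\big)^2-\big(\tfrac17+2g_0\big)^2\le q^2.
\]
Up to an additive constant, $\bu_\phi^H\hat X\bu_\phi$ equals $\frac q2\cos\phi+g_1\sin\phi$, and it is maximal at $\phi=2\theta$. Therefore
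\[
2\cos2\theta=\frac{2q}{\sqrt{q^2+4g_1^2}}\ge2\sqrt{3/7}>1.309.
\]
Since $\lambda_0\in[6/7,8/7]$, \eqref{eq:D0} gives $1-D(\brho_0)\ge\frac87(1.309-\frac87)>0.18$.

\subsection{Proof of Lemma \ref{lem:absorb}}\label{app:absorb}

By \eqref{eq:ident}, the left side equals $\frac12(1-s)(s^2-1+D)$, which is non-positive for $s\ge1$.
Let $s<1$ and $D\le1-\sigma$, where $\sigma\in\{0.09,0.18\}$. Then $s>0$, $D>0$, and
\[
\frac{(1-s)\ip{\by}{\brho}}{sD}=\frac{1-s}{2s}\Big(1-\frac{1-s^2}{D}\Big)\le\frac{(1-s)(s^2-\sigma)}{2s(1-\sigma)}=\frac{s-s^2+\sigma-\sigma/s}{2(1-\sigma)}.
\]
From $(1-1.6s)^2\ge0$ we have $1/s\ge3.2-2.56s$. The last numerator is therefore at most
\[
(1+2.56\sigma)s-s^2-2.2\sigma\le\tfrac14(1+2.56\sigma)^2-2.2\sigma.
\]
For $\sigma=0.09$ the ratio is at most $0.1805/1.82<0.0992$.
For $\sigma=0.18$ it is at most $0.1375/1.64<0.0839$.

\section{Lemma for Theorem \ref{thm:sharp}}\label{app:C}

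\subsection{Proof of Lemma \ref{lem:example}}

Consider the four pairs $(\bu,\bv)$ given by
\[
\big((1,\pm1,0)^T,\ (1,\mp1,2\eta)^T\big)\qquad\text{and}\qquad\big((1,\pm\mathrm{i},0)^T,\ (1,\pm\mathrm{i},0)^T\big).
\]
For Hermitian $X$, the corresponding values of $\bu^HX\bv$ are
\[
(X_{11}-X_{22}+2\eta X_{13})\pm(2\eta X_{23}-2\mathrm{i}\im X_{12})\qquad\text{and}\qquad X_{11}+X_{22}\mp2\im X_{12}.
\]
Expanding their squared moduli and summing over the four pairs gives
\begin{align*}
Q(X)={}&\frac18\sum|\bu^HX\bv|^2+\frac12(X_{11}^2+X_{22}^2)+X_{33}^2+\frac\eta2|X_{13}+X_{23}|^2\\
&+\Big(2-\eta^2-\frac\eta2\Big)\big(|X_{13}|^2+|X_{23}|^2\big).
\end{align*}
Every term is a positive multiple of a squared measurement of the form \eqref{eq:model}, so $Q$ comes from such a model.

To bound $\delta$, let $U=\bu\bu^H$ with $\|\bu\|=1$, and put $k_U=2\re U_{12}$ and $m_U=\sqrt{1-k_U^2}$. We have
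\[
(U_{11}-U_{22})^2+4(\im U_{12})^2+k_U^2=(U_{11}+U_{22})^2\le1,\qquad|u_3|^2\le1-|k_U|\le m_U^2.
\]
Thus each of $|U_{11}-U_{22}|$, $2|\im U_{12}|$, $|U_{13}|$ and $|U_{23}|$ is at most $m_U$.
On two rank-1 projections $U,V$, the symmetric bilinear form of $T$ is therefore at most $3m_Um_V$ in absolute value.
For $\eta\le1/6$, Cauchy--Schwarz gives
\[
|\ip{\cH(U)-U}{V}|\le\tfrac12|k_Uk_V|+3\eta\,m_Um_V\le\tfrac12\big(|k_Uk_V|+m_Um_V\big)\le\tfrac12.
\]
Hence $\delta\le1/2$.

\end{document}
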